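# A direct search method with an optimal rate for noisy semianalytic optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A direct search method is given for minimizing a nonsmooth function whose values are observed with zero mean noise, the variance of which has a known bound. It combines random perturbations with frames that are lattices in adaptively chosen polynomial coordinates. With probability one, a cluster point of the iterates is a local minimizer if, near that point, the epigraph is the closure of its interior. If the epigraph is also semianalytic there, then the error in function value after $N$ evaluations is $O(\sqrt{\log\log N/N})$. No convexity, Lipschitz or growth condition is imposed, and jumps, barriers and non-isolated minimizers are allowed. No method has a better almost sure rate on the whole of this class. The result is asymptotic, and the constant depends on the function.

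## Contents

1. Introduction
2. Connections with statistical estimation
3. Polynomial frames
4. The algorithm
5. Convergence
6. Discussion and conclusion

References

## 1 Introduction

This article concerns the search for a local solution of

$$\min f(x),\qquad x\in R^n, \tag{1}$$

where $f:R^n\to R\cup\{+\infty\}$ is a Borel function. Let $\Omega=\{x:f(x)<\infty\}$. An evaluation outside $\Omega$ returns $+\infty$, and an evaluation at $x\in\Omega$ returns $f(x)+e$. Given everything that precedes it, $e$ has mean zero and variance at most $\sigma^2$, where $\sigma>0$ is known. Exact values are a special case. The open cube $\{y:\|y-x\|_\infty<\epsilon\}$ is written $B(x,\epsilon)$, and its closure $\bar B(x,\epsilon)$.

Price, Reale and Robertson [18, Theorem 1] showed that, with exact values, random perturbations lead a direct search to a local minimizer $x^*$ with probability one. They require $\Omega\cap\bar B(x^*,\epsilon)$ to be the closure of its interior, and $f$ to be continuous on it. Audet, Bouchet and Bourdin [2] reach local minimizers deterministically for a class of discontinuous functions. Neither theorem admits noise or gives a rate. Under noise, direct search theory for nonsmooth functions has aimed at the weaker goal of Clarke stationarity [3, 14]. Noisy random search has long been known to converge [19], and Zhou and Spall [20] give rates which depend on the chance of sampling a nearly optimal point.

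The known rates for noisy minimization depend on the shape of $f$. Up to logarithms, the error is $O(N^{-1/2})$ for convex Lipschitz functions [1], and it can be smaller for very smooth strongly convex ones [17]. Under finite smoothness alone the exponent deteriorates with $n$ [15]. Partition methods [7] give $O(N^{-1/(2+\nu)})$ up to logarithms, where about $v^{-\nu}$ cells are needed to cover the points within $v$ of optimality, each cell being small enough for $f$ to vary by $O(v)$. For the curved valley

$$f(x)=\bigl|x_n-\|z\|_2^2\bigr|+\|z\|_2^4,\qquad z=(x_1,\dots,x_{n-1}), \tag{2}$$

cubic cells give $\nu=3(n-1)/4$, and hence the rate $N^{-4/(3n+5)}$.

Here the exponent $1/2$ is obtained in every dimension under two conditions on the epigraph $E=\{(x,v):v\ge f(x)\}$.

* Call $f$ *solid near* $x^*$ if, for some $\epsilon>0$, the set $E$ agrees in $B(x^*,\epsilon)\times R$ with the closure of its interior.
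* Call $f$ *semianalytic at* $x^*\in\Omega$ if, on some neighbourhood of $(x^*,f(x^*))$, membership of $E$ is determined by the signs of finitely many analytic functions.

The hypotheses of [18] imply the first condition. The second holds for every semialgebraic function of finitely many analytic functions. It therefore covers $\ell_1$, $\ell_\infty$ and least median fits with analytic residuals, with or without an extreme barrier for analytic constraints.

Section 2 shows that no method can have an almost sure rate better than $\sqrt{\log\log N/N}$ on all such functions. Section 3 introduces polynomial frames and shows that frames of bounded cardinality can follow shrinking semianalytic level sets, however thin or curved. Section 4 adds these frames to the method of [18]. Section 5 proves the main result, Theorem 6: almost surely the first condition makes a cluster point a local minimizer, and the two together give the rate $\sqrt{\log\log N/N}$.

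## 2 Connections with statistical estimation

Minimizing $f_a(x)=|x_1-a|+|x_2|+\dots+|x_n|$ is at least as hard as estimating $a$. Each $f_a$ satisfies both conditions above. The iterated logarithm in the following bound is of the kind found by Farrell [10] for sequential tests.

**Proposition 1** *Let the errors be independent normal variables with mean zero and variance $\sigma^2$. Let $x_N$ be the point reported by any method, possibly randomized, after $N$ evaluations. For almost every $a\in[0,1]$, with probability one,*

$$f_a(x_N)-\min f_a>\frac\sigma4\sqrt{\frac{\log\log N}{N}}\qquad\text{for infinitely many }N. \tag{3}$$

**Proof:** Let $P_a$ be the law of the history $\omega$ of observations and random choices, and put $\mu(da,d\omega)=da\,P_a(d\omega)$. Since $|f_a-f_{a+h}|\le|h|$, each evaluation contributes to $dP_a/dP_{a+h}$ a factor whose conditional second moment under $P_{a+h}$ is at most $\exp(h^2/\sigma^2)$.

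Let $A$ be a measurable set of pairs $(a,\omega)$ with $a\in[0,1]$, determined by $a$ and the history up to the report $x_N$. Let $A+h$ be its translate in $a$. The Cauchy–Schwarz inequality, first in $\omega$ and then in $a$, gives

$$\mu(A+h)\ge\exp(-Nh^2/\sigma^2)\,\mu(A)^2. \tag{4}$$

Put $N_j=j!$, and let $r_j$ be the right side of (3) at $N_j$. Fix $j_0\ge3$. Let $I_j$ be the interval of those $a\in[0,1]$ which lie within $r_i$ of the first coordinate of $x_{N_i}$ for all $j_0\le i\le j$. The sets $A_j=\{a\in I_j\}$ decrease, and it suffices to show that $\mu(A_j)\to0$. Suppose instead that $\mu(A_j)\ge\delta>0$ for all $j$.

Let $S_j$ be the part of $A_{j-1}$ on which $I_{j-1}$ is shorter than $6r_j$. The translates $S_j+6ir_j$, for integers $i$ with $0\le6ir_j\le\sigma/\sqrt{N_{j-1}}$, are disjoint. For large $j$ they lie in $\{0\le a\le2\}$, and by (4) each has measure at least $\exp(-1)\mu(S_j)^2$. Their number tends to infinity, so $\mu(S_j)\to0$.

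On $A_j\setminus S_j$, one of $a\pm3r_j$ lies in $I_{j-1}\setminus I_j$. For large $j$ the same sign serves on a set of measure at least $\delta/4$. Hence (4) gives

$$\mu(A_{j-1}\setminus A_j)\ge(\delta/4)^2(\log j!)^{-9/16}.$$

The left sides sum to at most one and the right sides have an infinite sum, a contradiction. ♠

## 3 Polynomial frames

For $n=2$ the set on which (2) is at most $v$ is a thin curved strip. The polynomials $x_1/v^{1/4}$ and $(x_2-x_1^2)/v$ map it onto a set which does not depend on $v$. This section shows that similar coordinates exist in general, and can be read off from a bounded number of low points.

Let $\mathcal P_d$ be the space of polynomials on $R^n$ of degree at most $d\ge1$, and let $D$ be its dimension. For a list of points $Y=(y_1,\dots,y_D)$, let $V(Y)$ be the absolute determinant of the matrix of values of the monomials at these points. If $V(Y)>0$, let $\ell=(\ell_1,\dots,\ell_D)^T$ be the Lagrange basis of $\mathcal P_d$ for $Y$.

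Fix a closed cube $Q$ and a positive integer $M$. The *frame* $\mathcal F(Y)$ always contains the $(M+1)^n$ points of the regular grid on $Q$. If $V(Y)>0$ it also contains each $x\in Q$ for which some subvector $\ell_\beta$ of $n$ components of $\ell$ satisfies

$$M\ell_\beta(x)\in\{-M^2,\dots,M^2\}^n,\qquad\det\nabla\ell_\beta(x)\ne0. \tag{5}$$

By Bézout's theorem the number of frame points is at most

$$K=(M+1)^n+\binom Dn(2M^2+1)^nd^n. \tag{6}$$

When $d=1$, the points (5) form lattices in the barycentric coordinates of a simplex.

The method chooses $Y$ by maximizing $V$. This is the classical choice of Fekete points, which also underlies well poised interpolation sets [8] and barycentric spanners [4]. Lasserre and Pauwels [11] use polynomials in a related way to describe the shape of a cloud of points.

The rest of this section assumes the following.

**Assumption A** The origin is interior to $Q$. The function $\phi:Q\to[0,+\infty]$ is lower semicontinuous and is zero exactly at the origin. It is solid near the origin and semianalytic at the origin.

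The compact sets $L(v)=\{x\in Q:\phi(x)\le v\}$ then shrink to the origin as $v\downarrow0$. Let the epigraph be described by the signs of analytic functions $g_l(x,v)$ on a connected open neighbourhood $U\subset Q\times R$ of $(0,0)$. We may suppose that no $g_l$ is identically zero.

### 3.1 Arcs in the level sets

Three standard results are used.

* A compact subanalytic set is the image of a compact analytic manifold of the same dimension under an analytic map [5, Theorem 0.1].
* Let an analytic function on a manifold vanish identically on no component. After composition with a suitable proper analytic surjection, which is a local isomorphism on a dense open set, it is locally a monomial times a non-vanishing function [5, Section 4].
* A semialgebraic set is a finite disjoint union of connected semialgebraic analytic manifolds [6, Section 2.9]. These are called *cells*.

Let $\Lambda$ be the ring of real polynomials in $t$, $t^{-1}$ and $x$. For $c=(c_1,\dots,c_q)\in(R^n)^q$ put $\gamma_c(t)=c_1t+\dots+c_qt^q$. The next lemma adapts the idea of testing boundedness along arcs [12]. Resolution of singularities is applied to bounded polynomials in a similar spirit in [16].

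**Lemma 2** *There are positive integers $p,q$ and finitely many cells $C_i=C_i'\times R^n$ in $(R^n)^q$ with the following properties.*

1. *For all small $t>0$, uniformly for $c$ in a compact subset of a cell, $\gamma_c(t)\in L(t^p)$.*
2. *If $P\in\Lambda$ and $P(t,\gamma_c(t))$ is bounded as $t\downarrow0$ for each $c$ in each cell, then $\sup_{x\in L(t^p)}|P(t,x)|$ is bounded as $t\downarrow0$.*

**Proof:** For small $v_0>0$, let $X$ be the closure of $\{(x,v):0\le v<v_0,\ x\in L(v)\}$. It is a compact subanalytic subset of $U$ and is the closure of its interior. Let $\pi=(\pi_x,\pi_v)$ map a compact analytic manifold of dimension $n+1$ onto $X$. Discard the components on which the Jacobian determinant vanishes identically. Their images have measure zero, so the remaining image is compact and dense in $X$, and equals $X$.

Apply the second result above to $\pi_v$, and absorb each non-vanishing factor into a coordinate. The zero set of $\pi_v$ is then covered by finitely many open coordinate cubes on which $\pi_v=|u^\alpha|$. Take them so small that $\pi$ and each $g_l\circ\pi$ are given by power series converging on larger cubes. No $g_l\circ\pi$ is the zero series, since $\pi$ is a local isomorphism on a dense set. By compactness the cubes cover $\pi_v^{-1}(v)$ for all small $v$.

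Let $p$ be a common multiple of all the non-zero exponents $\alpha_i$. In each orthant of each cube substitute $u_i=\pm\zeta_i^p$ with $\zeta_i\ge0$. With $v=t^p$ this gives finitely many charts

$$t=\zeta^\alpha,\qquad x=\chi(\zeta_1^p,\dots,\zeta_{n+1}^p),$$

with $\chi$ analytic. Choose $q\ge2$ greater than the least exponent of $\zeta_i$ in $g_l\circ\pi$, for every $i$, $l$ and chart.

Let $\mathcal A$ consist of those $c$ for which every $g_l(\gamma_c(t),t^p)$ has order less than $q$ in $t$, and the signs of the leading coefficients form a pattern belonging to the epigraph. Because $\gamma_c(0)=0$, the Taylor coefficients of order less than $q$ are polynomials in $c_1,\dots,c_{q-1}$. Hence $\mathcal A$ is semialgebraic and $c_q$ is unrestricted. Divide $\mathcal A$ into cells $C_i'\times R^n$ on which all these orders are constant. On a compact subset of a cell the leading coefficients are bounded away from zero, which gives the first property.

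Now suppose the supremum in the second property is unbounded. In some chart the Laurent series of $P$ contains a negative power of some $\zeta_i$, and necessarily $\alpha_i>0$. Fix the other variables at positive values for which the coefficient of the lowest power of $\zeta_i$ is non-zero, both in $P$ and in every $g_l\circ\pi$. Then $\zeta_i^p$ is a constant multiple of $t^{p/\alpha_i}$. This gives an analytic arc $\gamma(t)\in L(t^p)$ with $\gamma(0)=0$, along which $P$ is unbounded and each $g_l$ has order less than $q$.

Write $\gamma(t)=\gamma_0(t)+t^qy(t)$, where $\gamma_0$ has degree less than $q$ and $y$ is analytic. For each constant $y\in R^n$ the coefficients of $\gamma_0(t)+t^qy$ lie in $\mathcal A$. If $P$ were bounded along all these arcs, then $P(t,\gamma_0(t)+t^qy)$ would be a polynomial in $(t,y)$. Substituting $y(t)$ would make $P$ bounded along $\gamma$, a contradiction. ♠

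Taking $P=t^{-1}$ shows that there is at least one cell.

### 3.2 Polynomial coordinates

Let $\mathbb B$ be the closed unit ball of $R^n$. A basis $\Phi$ of $\mathcal P_d$ is regarded as a map from $R^n$ to $R^D$, and $\Phi(Y)$ is the matrix with columns $\Phi(y_b)$.

**Lemma 3** *There are a degree $d$ and constants $\kappa,v_1>0$ such that each $v\in(0,v_1]$ has a basis $\Phi_v$ of $\mathcal P_d$ and smooth maps $\psi_{1,v},\dots,\psi_{D,v}:\mathbb B\to L(v)$ for which:*

*(a) $\|\Phi_v\|_2\le1/\kappa$ on $L(v)$;*

*(b) each $\Phi_v\circ\psi_{b,v}$ has $C^2$ norm at most $1/\kappa$, and all $n$ singular values of its derivative at $0$ are at least $\kappa$;*

*(c) $|\det\Phi_v(Y)|\ge\kappa$ whenever $y_b\in\psi_{b,v}(\mathbb B)$ for $b=1,\dots,D$.*

**Proof:** For $P\in\Lambda$, expand $P(t,\gamma_c(t))$ in powers of $t$. The coefficients are polynomials in $c$. Let $w_i(P)$ be the lowest power whose coefficient does not vanish identically on $C_i$. It is finite for $P\ne0$, as $c_q$ is unrestricted. Since $C_i$ is a connected analytic manifold, $w_i(PP')=w_i(P)+w_i(P')$. Differentiation with respect to $c_q$ gives

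$$w_i(\partial P/\partial x_l)\ge w_i(P)-q. \tag{7}$$

When $w_i(P)\ge0$, write $\bar P$ for the coefficient of $t^0$, as a function on $C_i$. This operation respects sums and products.

Put $w=\min_iw_i$. By Lemma 2, $w(P)\ge0$ implies that $P$ is bounded on $L(t^p)$ as $t\downarrow0$. Discard cells one at a time for as long as this leaves the function $w$ unchanged. Each remaining $i$ then has an $S\in\Lambda$ with $w_i(S)<w_{i'}(S)$ for all other remaining $i'$. Multiplying by a power of $t$ makes $w_i(S)=0$. If only one cell remains, take $S=1$.

*Choice of the degree.* Fix a remaining cell $C_i$. Among all $G=(G_1,\dots,G_n)\in\Lambda^n$ with every $w_i(G_l)\ge0$, choose one minimizing $w_i(\det\nabla_xG)$. The minimum exists and is finite, because the finite values are integers, are at least $-nq$ by (7), and include $0$ for $G=x$.

The functions $\bar G_1,\dots,\bar G_n$ are algebraically independent. Otherwise let $T$ be a non-zero real polynomial of least degree with $T(\bar G)=0$. Some partial derivative $T_l$ has $T_l(\bar G)\not\equiv0$. Replacing $G_l$ by $T(G)/t$ keeps $w_i(G_l)\ge0$ and multiplies the Jacobian determinant by $T_l(G)/t$. This lowers the minimum by one, which is impossible.

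The semialgebraic set $\bar G(C_i)$ thus lies in no algebraic hypersurface, and so has interior points. By Sard's theorem and analyticity, the derivative of $\bar G$ has rank $n$ on a dense open subset of $C_i$.

For large $m$ the polynomials

$$S,\ S^mG_1,\ \dots,\ S^mG_n \tag{8}$$

all satisfy $w\ge0$. Where $\bar S\ne0$ we have $\bar G_l=\overline{S^mG_l}/\bar S^m$. So the map formed from the bars of (8) has rank at least $n$ on a dense open subset of $C_i$. Let $d\ge1$ bound the degrees in $x$ of the polynomials (8), over all remaining cells.

*Choice of the basis.* Let $\Lambda_d$ be the set of $P\in\Lambda$ with $w(P)\ge0$ and degree at most $d$ in $x$. By Taylor's formula, the coefficient of a monomial in $x$ in such a $P$ is a real linear combination of monomials in $x$ times derivatives of $P$. By (7), its order in $t$ is at least $-qd$.

We can therefore choose $\Phi=(P_1,\dots,P_D)^T$, with entries in $\Lambda_d$, whose matrix of coefficients has a non-zero determinant $\delta(t)$ of least possible order. Regard the $\bar P_b$ as functions on the disjoint union $C$ of the remaining cells.

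They are linearly independent. Indeed, if $\sum\lambda_b\bar P_b=0$ with $\lambda\ne0$, then $t^{-1}\sum\lambda_bP_b$ lies in $\Lambda_d$ and could replace one entry, lowering the order of $\delta$.

They also span every $\bar P$ with $P\in\Lambda_d$. Cramer's rule gives $\delta P=\sum\delta_bP_b$, where by minimality no $\delta_b(t)$ has lower order than $\delta(t)$. Divide by the lowest power of $t$ in $\delta$ and take bars.

It follows from (8) that $\bar\Phi$ has rank at least $n$ on a dense open subset of $C$. By linear independence this subset contains points $c^1,\dots,c^D$ whose images under $\bar\Phi$ form a basis of $R^D$. Through each take a smooth disc $c^b(u)$, $u\in\mathbb B$, within its cell and with $c^b(0)=c^b$, such that $\Gamma_b(u)=\bar\Phi(c^b(u))$ has rank $n$ at $0$. Make the discs so small that $\det[\Gamma_1(u_1),\dots,\Gamma_D(u_D)]$ never vanishes on $\mathbb B^D$.

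With $v=t^p$, put $\Phi_v=\Phi(t,\cdot)$ and $\psi_{b,v}(u)=\gamma_{c^b(u)}(t)$. For small $v$, Lemma 2 gives $\psi_{b,v}(\mathbb B)\subset L(v)$ and a uniform bound on $\Phi_v$ over $L(v)$. Also $\Phi_v\circ\psi_{b,v}=\Gamma_b+O(t)$ in the $C^2$ norm. Thus (a)–(c) hold for small enough $\kappa$ and $v_1$, and (c) shows that $\Phi_v$ is a basis. ♠

Call the sets $\psi_{b,v}(\mathbb B)$ the *patches at level $v$*. By (b) each has interior points. The method never computes them. It relies only on the next lemma, in which $d$ is the degree given by Lemma 3.

**Lemma 4** *There are $M_0$ and $v_2\in(0,v_1/2]$ such that the following holds for $M\ge M_0$ and $0<v\le v_2$. Let a finite set $\mathcal S\subset L(12v)$ meet every patch at level $2v$, and let $Y$ maximize $V$ over $\mathcal S^D$. Then $\mathcal F(Y)$ meets every patch at level $v$.*

**Proof:** All bounds below are independent of $M$, $\mathcal S$ and small $v$. Let $\Delta(v)$ be the maximum of $V$ over $L(v)^D$. For small $v$ this is a bounded positive function defined by a first order formula from the compact subanalytic set $X$. Such a function is asymptotic to a positive multiple of a power of $v$ [9]. Hence $\Delta(12v)/\Delta(v)$ is bounded.

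The ratio $|\det\Phi_v(Y')|/V(Y')$ is the same number $\delta_v$ for all lists $Y'$ with $V(Y')>0$. By (a), (c) and Hadamard's inequality,

$$\kappa\le\delta_v\Delta(v)\le\kappa^{-D}.$$

Hence every list $Y^*$ with one point from each patch at level $v$ satisfies

$$V(Y^*)\ge\kappa^{D+1}\Delta(v). \tag{9}$$

By Cramer's rule the Lagrange polynomials of $Y^*$ are at most $\Delta(12v)/V(Y^*)$ in modulus on $L(12v)$. Interpolating $\Phi_v$ at $Y^*$ shows that it is uniformly bounded on $L(12v)$. So the matrix $A=\Phi_v(Y)$ is bounded.

Applying (9) at level $2v$ gives $V(Y)\ge\kappa^{D+1}\Delta(2v)\ge\kappa^{D+1}\Delta(v)$. Thus $|\det A|\ge\kappa^{D+2}$, and $A^{-1}$ is bounded too.

The Lagrange basis for $Y$ is $\ell=A^{-1}\Phi_v$. Fix $b$. By (b), the map $\ell\circ\psi_{b,v}$ has bounded $C^2$ norm, and the singular values of its derivative at $0$ are bounded away from zero. The Cauchy–Binet formula gives a set $\beta$ of $n$ indices for which the Jacobian determinant of $\ell_\beta\circ\psi_{b,v}$ at $0$ is bounded away from zero.

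By the inverse function theorem, $\ell_\beta\circ\psi_{b,v}$ maps an open subset of $\mathbb B$ diffeomorphically onto a ball of fixed radius with bounded centre. If $M_0$ is large enough, this ball contains a point of $M^{-1}\{-M^2,\dots,M^2\}^n$. The corresponding point of the patch satisfies (5), the determinant being non-zero by the chain rule. ♠

## 4 The algorithm

Algorithm 1 retains the random perturbations of [18], with fixed limits $0<H_{\rm lwr}\le H_{\rm upr}<\infty$ on their size. It calls Algorithm 2 as a local search. The tolerances are $\tau_j=2^{-j}$. Estimates, seeds and the delays $J_s$ are defined after the listings. All free choices are measurable functions of the history.

**Algorithm 1**

I. Take $x^{(1)}\in\Omega$ and $k=1$.

II. Select $h^{(k)}\in[H_{\rm lwr},H_{\rm upr}]$. Draw $\lceil5n/2\rceil$ points independently and uniformly from $\bar B(x^{(k)},h^{(k)})$. Estimate $f$ with tolerance $\tau_k$ at these points, at their reflections in $x^{(k)}$, and at $x^{(k)}$.

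III. Optionally, estimate $f$ with tolerance $\tau_k$ at up to $10n^2$ further points, such as those of the quasi-Newton search in [18].

IV. For each active seed $s$ with $J_s<k$, run stages $1,\dots,k-J_s$ of Algorithm 2 afresh.

V. Among all estimates made in this iteration, find one for which estimate plus tolerance is least. Let $x^{(k+1)}$ be its point. Increase $k$ by one and return to step II.

**Algorithm 2** (for the seed $(a,\rho,I,d,M)$)

Put $Q=\bar B(a,\rho)$ and $Y_0=(a,\dots,a)$. Stage $j$ is as follows.

1. At each $x\in\mathcal F(Y_{j-1})$ form an estimate $\hat f(x)$ with tolerance $\tau_j$, and put $\hat\phi(x)=\hat f(x)+\sum_{i\in I}(x_i-a_i)^2$.
2. Let $\mathcal S_j$ consist of the frame points with $\hat\phi\le\min\hat\phi+3\tau_j$.
3. Let $Y_j$ maximize $V$ over $\mathcal S_j^D$.

### 4.1 The estimates

Estimates are medians of means [13]. Let $m_k$ be the least odd integer with $m_k\ge4\log_2(k+1)$. In iteration $k$, an estimate with tolerance $\tau_j$ is the median of $m_k$ averages, each of $\lceil16\sigma^2\rceil4^j$ new evaluations. It is *accurate* if it is within $\tau_j$ of $f(x)$. Estimates outside $\Omega$ equal $+\infty$ and count as accurate.

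By Chebyshev's inequality each average errs by more than $\tau_j$ with conditional probability at most $1/16$. An inaccurate estimate requires more than half of its averages to do so. Its conditional probability is therefore at most

$$2^{m_k}16^{-m_k/2}\le(k+1)^{-4}. \tag{10}$$

### 4.2 Seeds and evaluation counts

A *seed* consists of a rational point $a$, a rational $\rho>0$, a possibly empty set $I\subset\{1,\dots,n\}$, and positive integers $d$ and $M$. The penalty on the coordinates in $I$ serves to isolate one minimizer.

Number all seeds $s=1,2,\dots$ in any fixed order. Let $K_s$ be the bound (6) for seed $s$, and put $J_s=K_1+\dots+K_s$. A seed is *active* at iteration $k$ if its cube lies in $B(x^{(i)},H_{\rm upr})$ for some $i\le k$.

Steps II and III make a bounded number of estimates, and step IV makes at most $k\sum_{J_s<k}K_s\le k^2$. Since $\sum_sK_s4^{-J_s}\le\sum_{i\ge1}4^{-i}=1/3$, step IV uses at most

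$$\lceil16\sigma^2\rceil m_k\sum_sK_s\sum_{j=1}^{k-J_s}4^j\le\tfrac49\lceil16\sigma^2\rceil m_k4^k$$

evaluations. Step II uses at least $4^k$. So if the $N$th evaluation falls in iteration $k$, then

$$4^{k-1}\le N\le C_0\,4^k\log(k+1), \tag{11}$$

where $C_0$ depends only on $n$ and $\sigma$. In that case write $x_N=x^{(k)}$ for the current iterate.

## 5 Convergence

The local search is treated first.

**Lemma 5** *Fix $a$, $\rho$ and $I$, and put $\phi=f+\sum_{i\in I}(x_i-a_i)^2$ on $Q=\bar B(a,\rho)$. Suppose Assumption A holds after a translation of $x$ and the subtraction of a constant. Then there are $d$, $M$ and $j_0$ with the following property. In any run of Algorithm 2 whose estimates are all accurate, the frame at each stage $j\ge j_0$ contains a point with $\phi\le\min_Q\phi+\tau_j$.*

**Proof:** Translations preserve $\mathcal P_d$ and $V$, so we may suppose that Assumption A holds as stated. Take $d$, $M_0$ and $v_2$ from Lemmas 3 and 4. Choose $j_0\ge1$ with $\tau_{j_0}\le v_2$. Then choose $M\ge M_0$ so large that the regular grid meets every patch at level $\tau_{j_0}$.

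Suppose the frame at a stage $j\ge j_0$ meets every patch at level $\tau_j$, as it does when $j=j_0$. Then $-\tau_j\le\min\hat\phi\le2\tau_j$. Every frame point in $L(\tau_j)$ has $\hat\phi\le2\tau_j$, and so belongs to $\mathcal S_j$. Every point of $\mathcal S_j$ has $\hat\phi\le5\tau_j$, and so belongs to $L(6\tau_j)$.

Lemma 4 with $v=\tau_{j+1}$ shows that the next frame meets every patch at level $\tau_{j+1}$. The result follows by induction. ♠

Cluster points exist whenever the iterates are bounded. Boundedness has no other role in the main theorem.

**Theorem 6** *Run Algorithm 1 under the noise model of Section 1. With probability one, the following statements hold for every cluster point $x^*$ of the iterates near which $f$ is solid.*

*(i) The point $x^*$ is a local minimizer of $f$, and $f(x^{(k)})\to f(x^*)<\infty$.*

*(ii) If $f$ is also semianalytic at $x^*$, then*

$$|f(x_N)-f(x^*)|\le C^*\sqrt{\frac{\log\log N}{N}}\qquad\text{for all sufficiently large }N. \tag{12}$$

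*The constant $C^*$ depends only on $f$, $x^*$, $\sigma$ and the fixed parameters of the method, including the order of the seeds.*

**Proof:** Two events of probability one are used, neither of which refers to $x^*$.

First, iteration $k$ makes $O(k^2)$ estimates. By (10) and the Borel–Cantelli lemma, all estimates are accurate from some iteration onward.

Second, let $W$ be an open box with rational corners. Whenever $W\subset B(x^{(k)},H_{\rm lwr})$, step II samples $W$ with conditional probability at least $\operatorname{vol}(W)/(2H_{\rm upr})^n$. By Lévy's conditional Borel–Cantelli lemma, if this inclusion holds infinitely often then $W$ is sampled infinitely often. This holds for all such $W$ at once, as they are countable.

Fix an outcome in both events. For large $k$, step V ensures that

$$f(x^{(k+1)})\le f(y)+2\tau \tag{13}$$

whenever $f(y)$ was estimated with tolerance $\tau$ in iteration $k$. All iterates lie in $\Omega$. Taking $y=x^{(k)}$ shows that $f(x^{(k)})+4\tau_k$ is eventually non-increasing. Thus $f(x^{(k)})$ has a limit $f^*\in[-\infty,\infty)$, and

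$$f(x^{(k)})\ge f^*-4\tau_k\qquad\text{for large }k. \tag{14}$$

Let $x^*$ be a cluster point near which $f$ is solid, with radius $\epsilon\le H_{\rm lwr}$. The epigraph is relatively closed over $B(x^*,\epsilon)$, so $f$ is lower semicontinuous there. Hence $f(x^*)\le f^*$, and both are finite.

Let $x\in B(x^*,\epsilon)$ and $v>f(x)$. Since $(x,f(x))$ is a limit of interior points of the epigraph, there is a rational open box $W$, with closure in $B(x^*,\epsilon)$, on which $f<v$. This box lies in $B(x^{(k)},H_{\rm lwr})$ infinitely often, and so it is sampled infinitely often. Now (13) gives $f^*\le v$. Thus $f\ge f^*\ge f(x^*)$ on $B(x^*,\epsilon)$, which proves (i).

For (ii), reduce $\epsilon$ so that $\epsilon\le H_{\rm upr}/2$ and the semianalytic description of the epigraph holds on a neighbourhood of $\bar B(x^*,\epsilon)\times\{f^*\}$. The set

$$Z=\{x\in B(x^*,\epsilon):f(x)=f^*\}=\{x\in B(x^*,\epsilon):(x,f^*)\in E\}$$

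is non-empty and semianalytic, so it is an analytic manifold near one of its points. There it is a graph over some set $I$ of coordinates. Choose $\bar x$ on this graph with $\bar x_i$ rational for all $i\in I$.

Next choose a cube $Q=\bar B(a,\rho)\subset B(x^*,\epsilon)$, with $a$ and $\rho$ rational, which has $\bar x$ in its interior and $a_i=\bar x_i$ for $i\in I$. If $Q$ is small enough, $\bar x$ is the only point of $Z\cap Q$ with these coordinates. Then $\phi=f+\sum_{i\in I}(x_i-a_i)^2$ has $\bar x$ as its only minimizer on $Q$, with value $f^*$.

The epigraphs of $f$ and $\phi$ differ by an analytic change of variables, so Lemma 5 applies. It supplies $d$ and $M$, and hence a seed $s$ which depends on the outcome only through $x^*$. This seed is active once some iterate has entered $B(x^*,\epsilon)$.

For all large $k$, its last stage $j=k-J_s$ therefore makes an estimate at a point with $f\le\phi\le f^*+\tau_j$. By (13), $f(x^{(k+1)})\le f^*+3\tau_{k-J_s}$. Together with (14) this gives

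$$|f(x^{(k)})-f^*|\le6\cdot2^{J_s}\,2^{-k}\qquad\text{for large }k.$$

Finally, (11) gives $4^{-k}\le C_0\log(k+1)/N\le2C_0\log\log N/N$ for large $N$. This proves (12) with $C^*=6\cdot2^{J_s}\sqrt{2C_0}$. ♠

Theorem 6 goes beyond Theorem 1 of [18] in three respects: the values may be noisy, $f$ may be discontinuous, and semianalytic functions receive a rate. The argument for (i) is that of [18], combined with standard repeated sampling. Discontinuous functions were already treated, for exact values, in [2].

The main advance is (ii). Its exponent depends on neither the dimension nor the shape of the level sets, so it gives $1/2$ for (2) in place of $4/(3n+5)$. By Proposition 1, neither the exponent nor the iterated logarithm can be improved for the class as a whole.

## 6 Discussion and conclusion

The rate rests on two features of Lemma 5. Halving the error takes a bounded number of trial points, and their values are needed only to an accuracy proportional to that error. The cost of a local search is thus dominated by its last stage. That cost is a constant multiple of the cost of estimating a single function value to the same accuracy.

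The result has limits. Neither $C^*$ nor the point from which (12) holds is estimated, whereas the bounds in [1, 7] hold at each finite $N$ and concern global minima. The frames can be very large, and forming them requires the solution of polynomial systems. No numerical tests were made, and practical efficiency is not claimed. The proof also does not cover all subanalytic functions, since Lemma 2 uses the semianalytic description to make the set of arcs semialgebraic.

In summary, random perturbations still lead to local minimizers of solid functions under unbiased noise of bounded variance. When the function is also semianalytic, polynomial frames attain the best almost sure rate possible for that class.
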